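\documentclass[prl,twocolumn,amsfonts,amsmath,floatfix]{revtex4}
\usepackage{amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Eo}{E_{\mathrm{opt}}}
\newcommand{\Ef}{E_{\mathrm{FRM}}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{Choosing the Lost Channels: A Cubic Law for Incomplete Channel Control in Isotropic Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Filtered random matrix theory predicts that losing a small fraction $\delta$ of the $N$ input channels of a diffusive medium lowers its maximal transmission, or absorption, by an amount of order $\delta^2$. We determine how far this can be improved by choosing the lost channels for each sample. When the eigenchannels are Haar distributed and the eigenvalue density has the usual inverse square-root edge, the optimal deficit at large $N$ is of order $\delta^3$: a simple rule attains this order, and no rule does better. If the spectrum is regular down to its extreme eigenvalue, $o(N^{1/3})$ channels can be given up at negligible cost, and this scale is sharp. The eigenvalue density alone does not imply the cubic law. For each small $\delta$ we construct non-isotropic matrices, with the same spectrum, whose optimal deficit is $\delta^{2+o(1)}$.
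\end{abstract}

\maketitle

A thick disordered medium reflects most of the light that falls on it, yet suitably shaped wavefronts cross it almost perfectly \cite{dorokhov84,beenakker97}. Similarly, a weakly absorbing medium can absorb certain wavefronts almost completely \cite{chong11}. Both effects involve the extreme eigenvectors of a large matrix. These are spread over all $N$ input channels, whereas an experiment usually controls fewer.

Goetschy and Stone quantified the consequences with their filtered random matrix (FRM) ensemble \cite{GS}. As soon as a fraction $\delta$ of the channels is lost, a gap separates the spectrum from perfect transmission or absorption. In an absorbing waveguide, for instance, the smallest reflection eigenvalue becomes $\delta^2/16a$ at small $\delta$, where $a$ is the ratio of the mean free path to the absorption length. The theory has been applied to open slabs and to focusing on large targets \cite{popoff14,hsu17}. More recently, incomplete control has been treated in the presence of imperfect coupling \cite{wang25} and within a microscopic transport theory \cite{gaspard26}. In these works the controlled channels are fixed without reference to the realization of the disorder.

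This leaves open whether the gap is the price of having too few channels or of choosing them blindly. The question arises, for example, when $M<N$ sources can be switched among the $N$ ports of a sample that has already been characterized. Mathematically, one must optimize an extreme eigenvalue over all principal submatrices, as in sparse principal component analysis \cite{moghaddam06}. For Wishart matrices this optimum has been bounded by summing a tail estimate over subsets \cite{blanchard11,fickus12,wang14}. Those estimates use the independence of the matrix elements, which fails in diffusive scattering. For general matrices, averaged characteristic polynomials \cite{MSS,HK,AGP} show that some choice of channels is at least as good as the FRM prediction. Here we show that the exponent $2$ of Ref.~\cite{GS} improves to exactly $3$ in isotropic ensembles, and that no exponent above $2$ can be guaranteed from the spectrum alone. All proofs are in the Supplementary Material (SM).

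Let $H=1-t^\dagger t$ for a lossless sample with transmission matrix $t$, or $H=r^\dagger r$ for a thick absorbing sample with reflection matrix $r$. A unit input $v\in\mathbb{C}^N$ wastes the power $v^\dagger Hv$. If a set $J$ of $k=N-M$ input channels is lost, the smallest possible deficit is
\be
E(J)=\min\{v^\dagger Hv:\ |v|=1,\ v_i=0 \text{ for } i\in J\}.
\ee
This equals $1-T^{\max}$ or $R^{\min}$ for the filtered matrix. We study $\Eo=\min_{|J|=k}E(J)$. At finite $N$ we write $\delta=k/N$, and limits at fixed $\delta$ are taken with $k=\lfloor\delta N\rfloor$.

The eigenvalues $0\le\lambda_1\le\dots\le\lambda_N\le1$ of $H$ are regarded as given; if they are random, we condition on them. We call $H$ \emph{isotropic} if its matrix of eigenvectors is a Haar unitary. This is the standard assumption for quasi-one-dimensional samples, with or without time-reversal symmetry \cite{beenakker97}. A sequence of spectra satisfies the \emph{edge condition} if their distribution functions converge weakly to a limit $F$ whose support is an interval $[0,x_+]$, with $\lambda_N\to x_+$ and
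\be
\label{edge}
F(x)\simeq\gamma\sqrt{x}\qquad(x\to0)
\ee
for some $\gamma>0$. Here $\simeq$ means that the ratio tends to one. The two densities treated in Ref.~\cite{GS} have this form, with $\gamma=\bar T$ (the mean transmission) and $\gamma=4\sqrt a/\pi$, respectively.

In terms of the functions
\be
\label{deff}
\nu(s)=\int\frac{s\,dF(x)}{x+s},\qquad f(s)=s\left[\frac{\delta}{\nu(s)}-1\right],
\ee
the FRM gap is $\Ef=f(s_0)$, where $s_0$ maximizes $f$ over $s>0$. At small $\delta$ one has $\Ef\simeq(\delta/\pi\gamma)^2$.

Our main result is the following cubic law. Let $H$ be isotropic and satisfy the edge condition. For every $\epsilon>0$ and every sufficiently small fixed $\delta$,
\be
\label{cubic}
(4e^{-3}-\epsilon)\,\delta\;\le\;\frac{\Eo}{\Ef}\;\le\;(2+\epsilon)\,\delta
\ee
with probability tending to one as $N\to\infty$.

The upper bound comes from a simple rule. Take the best eigenchannel $u$, with $Hu=\lambda_1u$. Discard the set $J_*$ of the $k$ channels where $|u_i|$ is smallest, and optimize the wavefront again on the others. This procedure is familiar in sparse principal component analysis \cite{moghaddam06}. Since $u$ is a speckle pattern, the power it carries in $J_*$ tends to
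\be
\label{eta}
\eta=\delta+(1-\delta)\ln(1-\delta),
\ee
which is about $\delta^2/2$ rather than $\delta$. Merely switching these channels off leaves a deficit of order $\delta^2$, and the second optimization supplies the third power. Under the same assumptions on $H$, we find for every fixed $0<\delta<1$ that (SM, Sec.~\ref{sec:rule})
\be
\label{outlier}
E(J_*)\to f\big(\max\{s_0,s_1\}\big),\qquad \nu(s_1)=\frac{\delta-\eta}{1-\eta},
\ee
in probability. When $s_1>s_0$, as is the case at small $\delta$, an isolated eigenchannel appears inside the FRM gap. For the absorbing waveguide, $\delta^2/16a$ is replaced by $\delta^3/8a$. With the value $a=0.023$ used in Ref.~\cite{GS}, Eq.~(\ref{outlier}) lowers $R^{\min}$ from $0.015$ to $0.002$ at $\delta=0.1$, and from $0.19$ to $0.10$ at $\delta=0.5$.

The lower bound must hold against any strategy, including exhaustive search with full knowledge of $H$. It follows from an inequality valid at finite $N$ for any spectrum. Let $H$ be isotropic, fix in advance any $K$ subspaces of codimension $k$, and let $E_K$ be the smallest deficit of a unit input in their union. Then (SM, Sec.~\ref{sec:lower})
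\be
\label{tail}
\Pr(E_K\le E)\le\frac{K}{\theta^{n-1}}\left[\frac{E}{(1-\theta)s}\right]^{q}\prod_{j>n}\left(1+\frac{s}{\lambda_j-E}\right).
\ee
Here the integer $1\le n\le\min(k,M)$ and the numbers $0<E<\lambda_{n+1}$, $s>0$, $0<\theta<1$ are arbitrary, and $q=k-n+1$. For subsets of channels $K\le(e/\delta)^k$. Since $E$ enters with a power close to $k$, this many choices can reduce the gap by one factor of $\delta$ and no more.

The exponent thus reflects the number of available masks. If channels can only be discarded in predetermined groups of fixed size $p$, the same assumptions give an optimal deficit of order $\delta^{2+1/p}$. Discarding both polarizations of a mode together, for example, gives $\delta^{5/2}$. On the other hand, giving up $k$ chosen outputs in addition to $k$ chosen inputs leaves the mean optimal deficit of order $\delta^3$, provided the left and right singular vectors of $t$ are independent Haar unitaries.

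We now turn to finite $N$. Under complete control the deficit $\lambda_1$ is of order $1/N^2$ \cite{chong11}, and Ref.~\cite{GS} found that this scaling is lost once about three channels are missing. For an isotropic $H$ with any spectrum, and $2k<N$, the rule above gives
\be
\label{mean}
\langle E(J_*)\rangle\le\lambda_1+\delta\,(\lambda_{2k+1}-\lambda_1),
\ee
where the average is over eigenvectors. Suppose in addition that the spectrum is regular, in the sense that $c_1(j/N)^2\le\lambda_j\le c_2(j/N)^2$ for all $j$, with fixed $c_1,c_2>0$. Then Eq.~(\ref{tail}) yields, for $1\le k\le e^{-2}N$,
\be
\label{finite}
\Pr(\Eo\le c\,c_1\delta^3)\le e^{-k},
\ee
where $c>0$ is an absolute constant. It follows from Eqs.~(\ref{mean}) and (\ref{finite}) that, in probability,
\be
\label{third}
\frac{\Eo}{\lambda_1}\to
\begin{cases}1&\text{if }k/N^{1/3}\to0,\\ \infty&\text{if }k/N^{1/3}\to\infty.\end{cases}
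\ee

The only property of the medium that enters the FRM equations is its eigenvalue density. We therefore ask what this density guarantees when isotropy is dropped. As recalled above, $\limsup_N\Eo\le\Ef$ for any eigenvectors. We show that the exponent in this bound is optimal. Given spectra satisfying the edge condition and any sufficiently small $\delta$, there are eigenvectors, depending on $\delta$, such that (SM, Sec.~\ref{sec:example})
\be
\label{example}
\liminf_{N\to\infty}\Eo\ge\delta^2e^{-C\sqrt{\Lambda\ln\Lambda}},\qquad\Lambda=\ln\frac1\delta,
\ee
with $C$ an absolute constant. The worst case over eigenvectors is therefore $\delta^{2+o(1)}$. In the construction, the best eigenchannels resemble planar Brownian paths as functions of the channel index, while the corrections that can be added to them cheaply are smooth. A smooth correction cancels a rough profile on very few channels.

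Some correction to $\delta^2$, or some dependence of the example on $\delta$, is unavoidable. For every sequence of matrices satisfying the edge condition, whatever their eigenvectors (SM, Sec.~\ref{sec:always}),
\be
\label{always}
\liminf_{\delta\to0}\ \liminf_{N\to\infty}\ \frac{\Eo}{\Ef}=0.
\ee
Selection thus beats the FRM gap by an unbounded factor in every such medium, at least along a sequence of values of $\delta$ and $N$.

To conclude, in isotropic ensembles with a diffusive edge the quadratic gap is due to the blind choice of channels, and the unavoidable cost of losing them is cubic. We have not determined the optimal prefactor, which Eq.~(\ref{cubic}) fixes to within a factor of about ten. Isotropy is assumed here rather than derived from the wave equation, and we do not claim that the matrices of Eq.~(\ref{example}) occur in naturally disordered samples. Equation~(\ref{outlier}) has no adjustable parameter once $F$ is known, so it can be tested on any complete scattering matrix, measured or simulated.

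\clearpage
\onecolumngrid
\setcounter{secnumdepth}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Edge of the filtered spectrum}
\label{sec:edge}

We first collect the facts about the FRM ensemble that are used below. Equation numbers without the prefix S refer to the main text. In this section the edge condition is assumed.

The edge condition implies $\lambda_2\to0$, and $F(x)\le C_F\sqrt x$ for all $x\ge0$ with some constant $C_F$. Integration by parts gives $\nu(s)=\int_0^\infty sF(x)(x+s)^{-2}dx$. By dominated convergence, as $s\to0$,
\be
\label{small}
\nu(s)\simeq\frac{\pi\gamma}{2}\sqrt s,\qquad
\varphi(s)\equiv\int\ln\left(1+\frac sx\right)dF(x)=\int_0^s\nu(y)\frac{dy}{y}\simeq\pi\gamma\sqrt s.
\ee
The function $\nu$ increases strictly from $0$ to $1$. With $m_l=\int(x+s)^{-l}dF(x)$ we have $f=\delta/m_1-s$, so $f''=2\delta(m_2^2-m_1m_3)/m_1^3<0$ by the Cauchy--Schwarz inequality. Moreover $f(0^+)=0$, $f$ is positive for small $s$, and $f\to-\infty$ for large $s$. Hence $f$ has a unique maximizer $s_0$. It is positive only where $\nu(s)<\delta$, and in that range $f(s)=[1+o(1)](2\delta/\pi\gamma)\sqrt s-s$ as $\delta\to0$. Therefore
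\be
\label{s0}
s_0\simeq f(s_0)\simeq(\delta/\pi\gamma)^2.
\ee

Let $\tilde F$ be the FRM distribution, that is, the compression of $F$ by a free projector of normalized trace $1-\delta$. Equation~(3) of Ref.~\cite{GS}, for filtering of the inputs only, can be written as
\be
\label{frm}
\int\frac{d\tilde F(x)}{x-f(s)}=\frac{\nu(s)}{(1-\delta)s}\qquad(s>s_0),
\ee
and the lower edge of $\tilde F$ is $\Ef=f(s_0)$. We use two published theorems about this distribution.
\begin{itemize}
\item[(i)] Let $H$ be isotropic, and compress it to a fixed subspace of relative dimension tending to $1-\delta$. The eigenvalue distribution of the compression converges almost surely to $\tilde F$, and its smallest eigenvalue converges to the lower edge of $\tilde F$. This is a case of strong asymptotic freeness \cite{CM}, which applies because the edge condition excludes outlying eigenvalues of $H$.
\item[(ii)] Let $\chi(x)=\det(x-H)$. If $k/N\to\delta$, the distribution of the zeros of the derivative $\chi^{(k)}$ converges to $\tilde F$ \cite{HK,AGP}.
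\end{itemize}
The bound $\limsup_N\Eo\le\Ef$ for arbitrary eigenvectors follows from (ii). Indeed, $\chi^{(k)}(x)=k!\sum_{|J|=k}\det(x-H_{J^cJ^c})$. For $x<\Eo$ all terms are nonzero and have the same sign, so $\chi^{(k)}$ has no zero below $\Eo$.

\section{Lower bound for arbitrary selection rules}
\label{sec:lower}

Let $H$ be isotropic, with any spectrum. By the union bound it suffices to prove Eq.~(\ref{tail}) for $K=1$. In the eigenbasis of $H$, a fixed subspace of codimension $k$ is distributed as the kernel of a $k\times N$ matrix whose columns $x_1,\dots,x_N$ are independent Gaussian vectors with density $\pi^{-k}e^{-|x|^2}$. We separate the first $n$ columns from the others, as is done in the analysis of randomized low-rank approximation \cite{HMT}. For $\alpha\in\mathbb{C}^n$ define
\be
R(\alpha)=\min_\beta\Big\{\sum_{j>n}(\lambda_j-E)|\beta_j|^2:\ \sum_{j\le n}\alpha_jx_j+\sum_{j>n}\beta_jx_j=0\Big\}.
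\ee
Since $N-n\ge k$, this is almost surely a finite, nonnegative Hermitian form. If $E_1\le E$, the kernel contains a nonzero vector $(\alpha,\beta)$ with
\be
\sum_{j>n}(\lambda_j-E)|\beta_j|^2\le\sum_{j\le n}(E-\lambda_j)|\alpha_j|^2\le E|\alpha|^2.
\ee
Necessarily $\alpha\neq0$, so the lowest eigenvalue of $R$ is at most $E$.

The law of $R$ is invariant under unitary transformations of $\mathbb{C}^n$. Its lowest unit eigenvector $\alpha$ can therefore be taken uniform on the sphere and independent of its eigenvalues. It satisfies $|\alpha_1|^2\ge1-\theta$ with probability $\theta^{n-1}$. Setting $R_1=\min\{R(\alpha):\alpha_1=1\}$ and $E'=E/(1-\theta)$, we obtain
\be
\label{rotate}
\theta^{n-1}\Pr(E_1\le E)\le\Pr(R_1\le E').
\ee

In $R_1$ the coefficients $\alpha_2,\dots,\alpha_n$ are free. We eliminate them by projecting onto the orthogonal complement of $x_2,\dots,x_n$, which has dimension $q=k-n+1$. Conditionally on these columns, the projections $y_j$ of the other columns are independent standard Gaussian vectors in $\mathbb{C}^q$, and
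\be
R_1=y_1^\dagger\Sigma^{-1}y_1,\qquad\Sigma=\sum_{j>n}\frac{y_jy_j^\dagger}{\lambda_j-E}.
\ee
The ellipsoid $y^\dagger\Sigma^{-1}y\le E'$ has volume $(\pi E')^q\det\Sigma/q!$, and the density of $y_1$ is at most $\pi^{-q}$. A standard $q\times q$ Gaussian matrix has $\langle|\det|^2\rangle=q!$. The Cauchy--Binet formula then gives
\be
\Pr(R_1\le E')\le\frac{(E')^q}{q!}\langle\det\Sigma\rangle
=(E')^q\sum_{n<j_1<\dots<j_q}\ \prod_{l=1}^q\frac1{\lambda_{j_l}-E}
\le\left(\frac{E'}{s}\right)^q\prod_{j>n}\left(1+\frac{s}{\lambda_j-E}\right).
\ee
Together with Eq.~(\ref{rotate}), this proves Eq.~(\ref{tail}).

We now assume the edge condition and deduce the lower bound in Eq.~(\ref{cubic}), treating groups of $p$ channels at the same time. For $p>1$ we take $N$ and $k$ to be multiples of $p$, with $k/N\to\delta$. The number of masks is $K=\binom{N/p}{k/p}\le(e/\delta)^{k/p}$. For a constant $c>0$ choose
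\be
s=(2\delta/\pi\gamma)^2,\qquad E=c\,\delta^{1/p}s,\qquad\theta=1/\ln^2\delta,\qquad n=\lceil\theta k\rceil,
\ee
and put $x_*=(\theta\delta/2\gamma)^2$. For small $\delta$ we have $F(x_*)<\theta\delta$, so $\lambda_{n+1}\ge x_*$ for large $N$. Also $E/x_*\to0$ as $\delta\to0$. For $j>n$ it follows that $s/(\lambda_j-E)\le s'/\max(\lambda_j,x_*)$, where $s'=s/(1-E/x_*)\simeq s$. By weak convergence and Eq.~(\ref{small}),
\be
\limsup_{N\to\infty}\frac1k\sum_{j>n}\ln\left(1+\frac{s}{\lambda_j-E}\right)\le\frac{\varphi(s')}{\delta}=2+o(1),
\ee
where $o(1)$ refers to $\delta\to0$. Since $\theta\ln\theta$ and $\theta\ln\delta$ tend to zero, Eq.~(\ref{tail}) gives
\be
\limsup_{N\to\infty}\frac1k\ln\Pr(E_K\le E)\le\frac1p\ln\frac e\delta+\ln\big(c\,\delta^{1/p}\big)+2+o(1)=2+\frac1p+\ln c+o(1).
\ee
This is negative for small $\delta$ whenever $c<e^{-2-1/p}$. Because $s\simeq4\Ef$, the case $p=1$ is the lower bound in Eq.~(\ref{cubic}). For general $p$ we obtain a lower bound of order $\delta^{2+1/p}$.

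For Eq.~(\ref{finite}), assume instead that $\lambda_j\ge c_1(j/N)^2$ and $\delta\le e^{-2}$. Choose $\theta=1/2$, $n=\lceil k/\ln(1/\delta)\rceil$, $s=c_1\delta^2/2$, and $E=c\,c_1\delta^3$ with $c\le1/2$. Since $\delta\ln^2\delta<1$, we have $\lambda_{n+1}\ge c_1\delta^2/\ln^2\delta\ge2E$. The product in Eq.~(\ref{tail}) is then at most $\prod_{j\ge1}(1+k^2/j^2)\le e^{\pi k}$. Furthermore $q\ge k-k/\ln(1/\delta)\ge k/2$, so $(E/s)^q=(2c\delta)^q\le(2c)^{k/2}(e\delta)^k$. Altogether,
\be
\Pr(\Eo\le E)\le\big(2e^{2+\pi}\sqrt{2c}\big)^k,
\ee
which is at most $e^{-k}$ when $c$ is a small enough absolute constant.

\section{Discarding the weakest channels}
\label{sec:rule}

Let $H$ be isotropic, and let $u$ be the first column of its eigenvector matrix. Consider any set $J$ of $k$ channels that depends only on $u$, and put $\eta_N=\sum_{i\in J}|u_i|^2$. We first reduce the computation of $E(J)$ to a rank-one perturbation of an ordinary FRM.

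Let $V$ be the space of vectors vanishing on $J$. The normalized projection of $u$ onto $V$ has the form $\sqrt{1-\eta_N}\,u+\sqrt{\eta_N}\,h$, where $h$ is a unit vector orthogonal to $u$ and to $V\cap u^\perp$. The space $V'=(V\cap u^\perp)\oplus\mathbb{C}h$ is an $M$-dimensional subspace of $u^\perp$, and the elements of $V$ are exactly the vectors
\be
\label{param}
v=z+\sqrt{\frac{1-\eta_N}{\eta_N}}\,(h^\dagger z)\,u,\qquad z\in V'.
\ee
If $B$ is the compression of $H$ to $V'$, then for any real $E$
\be
\label{rankone}
v^\dagger(H-E)v=z^\dagger(B-E)z-(E-\lambda_1)\frac{1-\eta_N}{\eta_N}|h^\dagger z|^2.
\ee
Conditionally on $u$, both $V'$ and $h$ are fixed, while $H$ is isotropic on $u^\perp$ with eigenvalues $\lambda_2,\dots,\lambda_N$. Thus $B$ is an FRM, and its law is unitarily invariant on $V'$.

The intensities $|u_i|^2$ are distributed as $N$ independent unit exponential variables divided by their sum, and they are independent of that sum. The $i$th smallest of the exponential variables has mean $\sum_{l=0}^{i-1}(N-l)^{-1}$. For $J=J_*$ we therefore have
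\be
\label{etabounds}
\eta_N\le\frac kN,\qquad\langle\eta_N\rangle=\frac1N\sum_{l=0}^{k-1}\frac{k-l}{N-l}\le\frac{k^2}{N^2}.
\ee
At fixed $\delta$, the law of large numbers gives $\eta_N\to\int_0^{-\ln(1-\delta)}xe^{-x}dx=\eta$, as stated in Eq.~(\ref{eta}).

To prove Eq.~(\ref{mean}), condition on $u$ and intersect $V'$ with the span of the eigenvectors numbered $2$ to $2k+1$. The intersection is a uniformly distributed subspace of $V'$ of dimension $2k+M-(N-1)=k+1$. Let $h'$ be the projection of $h$ onto it. Then $|h'|^2$ has the beta distribution with parameters $k+1$ and $M-k-1$ (it equals $1$ if $M=k+1$), so $\langle|h'|^{-2}\rangle=(M-1)/k$. Take $z=h'/|h'|^2$ in Eq.~(\ref{param}). Then $|v|^2\ge(1-\eta_N)/\eta_N$ and $v^\dagger(H-\lambda_1)v\le(\lambda_{2k+1}-\lambda_1)|h'|^{-2}$. Averaging and using Eq.~(\ref{etabounds}), we find
\be
\langle E(J_*)\rangle-\lambda_1\le(\lambda_{2k+1}-\lambda_1)\,\frac{M-1}{k}\,\frac{\delta^2}{1-\delta}\le\delta\,(\lambda_{2k+1}-\lambda_1).
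\ee
For a regular spectrum the right-hand side is at most $9c_2k^3/N^3$, while $c_1\le N^2\lambda_1\le c_2$. Since $\Eo\ge\lambda_1$, Markov's inequality gives the first case of Eq.~(\ref{third}). The second case follows from Eq.~(\ref{finite}) and the fact that $\Eo$ increases with $k$.

To prove Eq.~(\ref{outlier}), assume the edge condition. We use the standard secular equation for a rank-one perturbation \cite{BGN}. Equation~(\ref{rankone}) shows that $E(J)\le\lambda_{\min}(B)$. It also shows that, for $\lambda_1<E<\lambda_{\min}(B)$,
\be
\label{secular}
E(J)\le E\quad\Longleftrightarrow\quad(E-\lambda_1)\frac{1-\eta_N}{\eta_N}\,h^\dagger(B-E)^{-1}h\ge1.
\ee
Take $E=f(s)>0$ with $s>s_0$. By (i), $\lambda_{\min}(B)\to f(s_0)>E$. By unitary invariance, $h^\dagger(B-E)^{-1}h$ then differs from $M^{-1}\Tr(B-E)^{-1}$ by a quantity that tends to zero in probability. Using Eq.~(\ref{frm}) and $\lambda_1\to0$, we see that the expression compared with $1$ in Eq.~(\ref{secular}) converges in probability to
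\be
\frac{(1-\eta)[\delta-\nu(s)]}{\eta(1-\delta)}.
\ee
This function is strictly decreasing in $s$ and equals $1$ at $s=s_1$. If $s_1\le s_0$, it is below $1$ for all $s>s_0$, and so $E(J)\to f(s_0)$. If $s_1>s_0$, taking $s$ on either side of $s_1$ gives
\be
\label{fs1}
E(J)\to f(s_1)=s_1\frac{\eta(1-\delta)}{\delta-\eta}.
\ee
This proves Eq.~(\ref{outlier}). As $\delta\to0$ we have $\eta\simeq\delta^2/2$ and $\nu(s_1)\simeq\delta$. Equations~(\ref{small}) and (\ref{s0}) then give $s_1\simeq4s_0$, so $f(s_1)\simeq2\delta\Ef$. This is the upper bound in Eq.~(\ref{cubic}).

The derivation of Eq.~(\ref{fs1}) used only that $J$ depends on $u$ alone and that $\eta_N$ has a limit in $(0,\delta)$. For groups of $p$ channels, discard the groups with the smallest total intensity. Up to normalization these totals are independent gamma variables of shape $p$, whose $\delta$-quantile is $O(\delta^{1/p})$. The limit of $\eta_N$ is then $O(\delta^{1+1/p})$, and Eq.~(\ref{fs1}) gives a deficit $O(\delta^{2+1/p})$. This matches the lower bound of Sec.~\ref{sec:lower}.

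Finally, suppose that $k$ outputs are also discarded, with $3k<N$, and that $t$ has independent Haar singular vectors on its two sides. Discarding outputs cannot increase the collected power, so the lower bounds remain valid. For the upper bound, let $P$ project onto the inputs outside $J_*$. Conditionally on the right singular vectors, $H'=1-tPt^\dagger$ is isotropic. Its eigenvalues are those of the input-filtered matrix together with $k$ eigenvalues equal to $1$. Hence $\lambda_1'=E(J_*)$, and $\lambda'_{2k+1}\le\lambda_{3k+1}$ by Cauchy interlacing. We select the outputs by applying the rule to $H'$. Two applications of Eq.~(\ref{mean}) bound the mean deficit by $\lambda_1+2\delta\lambda_{3k+1}$, which under the edge condition is $O(\delta^3)$ in the limit $N\to\infty$.

\section{Eigenchannels that resist selection}
\label{sec:example}

Here we prove Eq.~(\ref{example}). We construct a matrix $Q\ge0$ that has many small eigenvalues, but whose Rayleigh quotient is large on every vector with many zeros. Its eigenvectors will be those of $H$. The construction is suggested by the fact that a Brownian path can be regular only on thin sets \cite{BP}, although we use no result from that subject.

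Fix integers $b\ge25$ and $D\ge1$, and put
\be
L=b^D,\qquad\tau=\sqrt{8\ln L},\qquad A=\lceil300\tau^2\rceil,\qquad Z=2Db^2A^D.
\ee
Assume first that $N=nL$, with $n$ large. Divide the channels into $n$ blocks of size $L$, which form level $0$. Divide each block repeatedly into $b$ equal parts, called its children. Level $j$ then has $nb^j$ blocks, and the blocks of level $D$ are single channels. We use the norm $\|v\|^2=|v|^2/N$. Let $\Pi_j$ be the orthogonal projector onto vectors that are constant on the blocks of level $j$, with $\Pi_{-1}=0$.

For $1\le j\le D$, let $X_j$ be independent $nb^j\times n$ standard complex Gaussian matrices. For $\alpha\in\mathbb{C}^n$ we regard $X_j\alpha$ as a vector in $\mathbb{C}^N$ that is constant on the blocks of level $j$. Define
\be
\Phi\alpha=\sum_{j=1}^Db^{-j/2}X_j\alpha,\qquad
\frac{v^\dagger Qv}{N}=\min_{\alpha\in\mathbb{C}^n}\sum_{j=0}^Db^{2j}\big\|(\Pi_j-\Pi_{j-1})(v-\Phi\alpha)\big\|^2.
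\ee
The minimum is a squared distance to a subspace in a Hilbert norm, so it defines a matrix $Q\ge0$. Let $\mu_1\le\dots\le\mu_N$ be its eigenvalues. Almost surely $\Phi$ has rank $n$, and so $\mu_i=0$ for $i\le n$. Taking $\alpha=0$ and $v$ in the range of $\Pi_j$ shows that $\mu_i\le b^{2j}$ for $i\le nb^j$. Applying this with $nb^{j-1}<i\le nb^j$, we get
\be
\label{mu}
\mu_i\le(bi/n)^2\qquad\text{for all }i.
\ee

We next fix a good realization of the $X_j$. Let $\mathcal N$ be a $1/(4L)$-net of the unit sphere of $\mathbb{C}^n$ with at most $(9L)^{2n}$ points. Given $\alpha'\in\mathcal N$, call a block of level $j\ge1$ \emph{high} if $|X_j\alpha'|>\tau$ on it. Call a block of level $j-1$ \emph{crowded} if the values of $X_j\alpha'$ on more than $A$ of its children lie in one disc of radius $3\tau/\sqrt b$.

The values of $X_j\alpha'$ on different blocks are independent standard complex Gaussians. A block is therefore high with probability $e^{-\tau^2}=L^{-8}$. In a crowded block, some child has $A$ others whose values lie within $6\tau/\sqrt b$ of its own. Any disc of that radius has Gaussian measure at most $36\tau^2/b$. A block is therefore crowded with probability at most
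\be
b\binom bA\left(\frac{36\tau^2}{b}\right)^A\le b\left(\frac{36e\tau^2}{A}\right)^A\le be^{-A}\le L^{-8}.
\ee
Within a level, the events of either kind are independent, and there are at most $nL$ blocks. The probability that some level contains $n$ high blocks or $n$ crowded blocks, for some $\alpha'\in\mathcal N$, is thus at most $2D(9L)^{2n}(eL^{-7})^n$. This tends to zero as $n\to\infty$. In addition, the largest singular value of the matrix $X_j$ is asymptotic to $\sqrt{nb^j}+\sqrt n$. For large $n$ we may therefore fix the $X_j$ so that Eq.~(\ref{mu}) and the following two properties hold:
\begin{itemize}
\item For every $\alpha'\in\mathcal N$, each level has fewer than $n$ high blocks and fewer than $n$ crowded blocks.
\item For every $\alpha$ and $j$, $\|X_j\alpha\|\le2|\alpha|$. Since $b\ge25$, this implies $\|\Phi\alpha\|\le|\alpha|/2$.
\end{itemize}
We claim that for this realization
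\be
\label{claim}
v\ne0\ \text{ and }\ v^\dagger Qv\le|v|^2/4\quad\Longrightarrow\quad v\text{ has at most }Zn\text{ zero entries}.
\ee

To see this, write $v=\Phi\alpha+w$ with the minimizing $\alpha$, and let $w_j=(\Pi_j-\Pi_{j-1})w$. The hypothesis gives $\|w\|\le\|v\|/2$, and hence $|\alpha|\ge2\|\Phi\alpha\|\ge\|v\|$. Rescale $v$ so that $|\alpha|=1$; then $\|w_j\|\le b^{-j}/2$. Choose $\alpha'\in\mathcal N$ within $1/(4L)$ of $\alpha$. We have
\be
\label{expansion}
v=w_0+\sum_{j=1}^D\big(b^{-j/2}X_j\alpha'+d_j\big),\qquad d_j=w_j+b^{-j/2}X_j(\alpha-\alpha').
\ee
The vector $d_j$ is constant on the blocks of level $j$, and $\|d_j\|\le b^{-j}/2+1/(2L)\le b^{-j}$. By Markov's inequality, $|d_j|>b^{-(j+1)/2}$ on at most $nb$ blocks of level $j$. Call these blocks \emph{exceptional}, together with all high blocks, all crowded blocks, and all blocks of level $0$. The number of exceptional blocks is at most $n+D(b+2)n\le2Dbn$.

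Now suppose that $v$ vanishes at channel $i$, and let $I_0\supset I_1\supset\dots\supset I_D=\{i\}$ be the blocks containing it. Assign $i$ to the last exceptional block $I_m$ of this chain. Let $v^{(j)}$ be the sum in Eq.~(\ref{expansion}) truncated after level $j$; it is constant on $I_j$. Take $j>m$. The full sum vanishes at $i$, and none of the blocks after $I_m$ is exceptional, so
\be
|v^{(j)}(I_j)|\le\sum_{l>j}(\tau+1)b^{-l/2}\le2(\tau+1)b^{-(j+1)/2}.
\ee
Since $|d_j(I_j)|\le b^{-(j+1)/2}$ and $\tau\ge3$, it follows that
\be
\big|(X_j\alpha')(I_j)+b^{j/2}v^{(j-1)}(I_{j-1})\big|=b^{j/2}\big|v^{(j)}(I_j)-d_j(I_j)\big|\le\frac{3\tau}{\sqrt b}.
\ee
The value of $X_j\alpha'$ on $I_j$ thus lies in a disc of radius $3\tau/\sqrt b$ whose center is determined by $I_{j-1}$. For $j\ge m+2$ the block $I_{j-1}$ is not crowded, which leaves at most $A$ possibilities for $I_j$. There are at most $b$ possibilities for $I_{m+1}$. Each exceptional block is therefore assigned at most $bA^D$ zeros, and this proves Eq.~(\ref{claim}).

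If $L$ does not divide $N$, put $n=\lfloor N/L\rfloor$ and extend $Q$ by the identity on the remaining channels. Equation~(\ref{mu}) still holds. In either case, every vector with more than $Zn+L$ zeros satisfies $v^\dagger Qv\ge|v|^2/4$.

Let $H$ have the prescribed eigenvalues $\lambda_i$ and the eigenvectors of $Q$, taken in the same order. Weak convergence and the bound $F(x)\le C_F\sqrt x$ give $\lambda_i\ge(i/C_FN)^2-o(1)$, uniformly in $i$ as $N\to\infty$. By Eq.~(\ref{mu}), $H\ge Q/(C_FbL)^2-o(1)$. We conclude that
\be
\label{conclusion}
\liminf_{N\to\infty}\Eo\ge\frac{1}{(2C_FbL)^2}\qquad\text{whenever }Z<\delta L.
\ee

It remains to choose the parameters for small $\delta$. Let $\Lambda=\ln(1/\delta)$, $b=\lceil\exp\sqrt{\Lambda\ln\Lambda}\,\rceil$ and $D_1=\lceil2\Lambda/\ln b\rceil$. For $D\le D_1$ we have $A=O(\Lambda)$ and $D\ln A=O(\ln b)$, so $Z\le b^{C_1}$ with an absolute constant $C_1$. The inequality $Z<\delta b^D$ fails at $D=1$. It holds at $D=D_1$, because $\delta b^{D_1}\ge1/\delta>b^{C_1}$. Let $D$ be the least integer for which it holds. Then $\delta b^{D-1}\le b^{C_1}$, so $bL\le b^{C_1+2}/\delta$. Since $2C_F\le b$ for small $\delta$, Eq.~(\ref{conclusion}) gives Eq.~(\ref{example}).

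\section{Absence of a purely quadratic law}
\label{sec:always}

We finally prove Eq.~(\ref{always}), assuming the edge condition and nothing about the eigenvectors. Suppose that it fails. Since $\Eo$ increases with $k$, there is a constant $0<\kappa\le1$ such that $\liminf_N\Eo\ge\kappa\delta^2$ for all $0<\delta<1$. Applying this on arbitrarily fine finite grids of values of $\delta$, and using monotonicity again, we obtain
\be
\label{contra}
E(J)\ge\kappa(|J|/N)^2-o(1)
\ee
as $N\to\infty$, uniformly over all proper subsets $J$ of the channels. We will contradict this by drawing $J$ from a determinantal measure, a standard device in subset selection \cite{DM}. The measure will favor the dark spots of a random superposition of the two best eigenchannels.

Fix a small $\epsilon>0$. Let $\Pi$ project onto the first two eigenvectors, and put $G=(H+\Pi+\epsilon^2)^{-1}$. For a unit vector $u$ in the range of $\Pi$, define
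\be
\mathcal E(J)=u_J^\dagger(G_{JJ})^{-1}u_J=\min\{y^\dagger G^{-1}y:\ y_J=u_J\},
\ee
with $\mathcal E(\emptyset)=0$. Suppose that $\mathcal E(J)\le1/4$ and let $y$ be the minimizer. Then $|\Pi y|\le1/2$, so the vector $v=u-y$ has $|v|\ge1/2$. It vanishes on $J$ and satisfies $v^\dagger Hv\le2\lambda_2+2\mathcal E(J)$. Hence $E(J)\le8\lambda_2+8\mathcal E(J)$, and Eq.~(\ref{contra}) gives
\be
\label{size}
\kappa(|J|/N)^2\le8\mathcal E(J)+o(1).
\ee
This inequality is trivial when $\mathcal E(J)>1/4$, so it holds uniformly for all $J$ and $u$.

Now take $u$ uniform on the unit sphere of the range of $\Pi$. This space has complex dimension two, so each $\xi_i=|u_i|^2/\Pi_{ii}$ is uniform on $[0,1]$. (If $\Pi_{ii}=0$, let $\xi_i$ be an independent uniform variable.) Let $W$ be the diagonal matrix with entries $W_i=\epsilon^2/\xi_i^2$ if $\xi_i\ge\sqrt\epsilon$, and $W_i=0$ otherwise. The $W_i$ have a common law. With brackets now denoting the average over $u$ and the $\xi_i$, and using $\Tr\Pi=2$, we have
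\be
\label{moments}
W_i\le\epsilon,\qquad\langle\sqrt{W_i}\rangle=\frac\epsilon2\ln\frac1\epsilon,\qquad\langle u^\dagger Wu\rangle=\epsilon^2\ln\frac1\epsilon.
\ee
We estimate $\Psi(x)=\ln\det(1+xWG)$ at $x=1$ in two ways.

For the upper bound, fix $u$ and $W$, and give each set $J$ the probability $e^{-\Psi(x)}\det G_{JJ}\prod_{i\in J}(xW_i)$. These probabilities sum to one, by the expansion of the determinant in principal minors. The mean of $|J|$ is $x\Psi'(x)$. Replace $G$ by $G+\zeta uu^\dagger$ in the same expansion and differentiate at $\zeta=0$. This shows that the mean of $\mathcal E(J)$ is
\be
x\,u^\dagger W^{1/2}\big(1+xW^{1/2}GW^{1/2}\big)^{-1}W^{1/2}u\le x\,u^\dagger Wu.
\ee
By Eq.~(\ref{size}) and Jensen's inequality, $x\Psi'(x)\le N(8x\,u^\dagger Wu/\kappa)^{1/2}+o(N)$. We also have $\Psi(\epsilon^2)\le\epsilon^2\,\Tr WG\le N\epsilon$. Integrating $\Psi'$ from $\epsilon^2$ to $1$ and averaging with Eq.~(\ref{moments}), we obtain
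\be
\label{upperPsi}
\limsup_{N\to\infty}\frac{\langle\Psi(1)\rangle}{N}\le\epsilon+2\epsilon\sqrt{\frac8\kappa\ln\frac1\epsilon}.
\ee

For the lower bound we use the Golden--Thompson inequality, $\Tr e^{X+Y}\le\Tr e^Xe^Y$ for Hermitian $X$ and $Y$ \cite{GT}. It gives
\be
\Psi(1)=\int_0^\infty\Big[\Tr e^{-\beta G^{-1}}-\Tr e^{-\beta(G^{-1}+W)}\Big]\frac{d\beta}{\beta}
\ge\int_0^\infty\sum_i\big(e^{-\beta G^{-1}}\big)_{ii}\big(1-e^{-\beta W_i}\big)\frac{d\beta}{\beta}.
\ee
The matrix $G$ does not depend on $u$, and the $W_i$ have a common law. Averaging therefore yields $\langle\Psi(1)\rangle\ge\langle\Tr\ln(1+W_1G)\rangle$, where $W_1$ is a scalar. All but two eigenvalues of $G$ equal $1/(\lambda_j+\epsilon^2)$. Hence
\be
\liminf_{N\to\infty}\frac{\langle\Psi(1)\rangle}{N}\ge\langle\varphi(W_1+\epsilon^2)\rangle-\varphi(\epsilon^2)\ge\langle\varphi(W_1)\rangle-\varphi(\epsilon^2)\simeq\frac{\pi\gamma}{2}\,\epsilon\ln\frac1\epsilon
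\ee
as $\epsilon\to0$, by Eqs.~(\ref{small}) and (\ref{moments}). For small $\epsilon$ this contradicts Eq.~(\ref{upperPsi}), and Eq.~(\ref{always}) follows.

\end{document}
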